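# Planning with few checkpoints for stochastic dynamics & discounted rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning in a discounted Markov decision process through a simulator that can be reset to the initial state and to at most $s$ saved states, called checkpoints. Deterministic dynamics need no checkpoint. For stochastic dynamics, we determine how many are needed by a planner whose budget does not depend on the number of states. With $K$ actions, horizon $H=1/(1-\gamma)$ and simple regret $\varepsilon H$, the answer is

$$(1+o(1))\,\frac{H\log(1/\varepsilon)}{\log_K H}$$

as $\log_K H\to\infty$ and $\varepsilon\to0$. With fewer checkpoints, no budget suffices. The matching planner, ECHIDNA, gains about $\log_K H$ steps of lookahead from each level of nested simulation, whereas the guarantees of sparse sampling and policy iteration give one step. In two-player games, no planner gains more than two.

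## 1. Introduction

This paper is about planning with a simulator that is hard to rewind. The environment is a Markov decision process (MDP) with *stochastic dynamics* and *discounted rewards*. After $n$ simulated steps, the planner recommends a first action and is judged by its *simple regret*. We ask how many states it must be able to return to.

Planning theory has concentrated on two extremes. Sparse sampling (Kearns et al., 2002) and TrailBlazer (Grill et al., 2016) return freely to states they have visited. In exchange, their budgets do not depend on the size of the state space. At the other extreme, Bartlett et al. (2019) consider the *reset condition*, under which the simulator can only return to the initial state. For deterministic dynamics, they observe that it leaves the polynomial rates of their planner PlaTγPOOS unchanged, because a state can be recovered by replaying actions.

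Replay fails when the dynamics are stochastic. Planners that obey the reset condition then compete only with fixed action sequences (Bubeck & Munos, 2010; Bartlett et al., 2019), or pay for the number of successor states (Jonsson et al., 2020).

We interpolate between the extremes by giving the planner $s$ checkpoints. This also measures the depth of nested simulation, since rollouts inside rollouts need one checkpoint per level. Dynamic programming suggests that each level should buy one step of lookahead, and hence multiply the error by $\gamma$. We show that a level can buy about $\log_K H$ steps, and no more. The planner that achieves this is ECHIDNA (Exponentiated Costs, Hierarchically Iterated with Depth-limited Nested Averages).

**Our contributions** We show that

- every planner with $s$ checkpoints has a regret floor that no budget removes (Theorem 1);
- an iteration with one linear solve per round contracts faster than the $\gamma$-rate of policy iteration when the horizon is long (Theorem 2);
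- ECHIDNA achieves this acceleration from samples, with one checkpoint per round (Theorem 3), and can be made scale-free;
- the bounds match up to universal constants, and asymptotically in the leading constant (Theorem 4).

Related work on resets mostly concerns function approximation (Mhammedi et al., 2024). Qualitative versions of our lower bound appear in other fields: copying a state strengthens the testing of probabilistic processes (Larsen & Skou, 1991), and nested conditional expectations form a hierarchy (Hoover & Keisler, 1984). The closest quantitative result we know is due to Chen & Goldberg (2018). For optimal stopping, they show that $1/\varepsilon$ nested levels suffice whatever the horizon. Theorem 1 rules out a horizon-free number of checkpoints for general control.

Several of our ingredients have earlier sources. From Chen & Goldberg we take the pattern of repeatedly subtracting a lower bound while keeping costs nonnegative. We also use the exponential transform of Todorov (2006), policy reweighting (Dayan & Hinton, 1997), potential-based shaping (Ng et al., 1999) and mean-zero penalties (Brown et al., 2010). Trading multiplicative against additive progress to save a logarithm has a precedent in distributed vertex cover (Bar-Yehuda et al., 2017). The lower bound uses the tree-pebbling argument of Paterson & Hewitt (1970).

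## 2. Background

An MDP has a countable state space $X$ and a set $A$ of $K\ge2$ actions. Playing $a$ in $x$ produces a random reward $r\in[0,1]$ with mean $r(x,a)$, and a random next state $x'$. We write $PU(x,a)=\mathbb E[U(x')\mid x,a]$. The discount factor $\gamma\in(0,1)$ is known, and $H\triangleq1/(1-\gamma)$.

Policies may be randomized and may depend on the history. The value of a policy $\sigma$ is $V^\sigma$, and the optimal values are $V^\star$ and $Q^\star$. Logarithms without a subscript are natural.

### 2.1. Planning with a finite budget and $s$ checkpoints

The simulator holds one *live* state, initially the root $x_0$, and $s$ *slots*. The planner may

- **step**: play an action in the live state and observe the reward and the next state, which becomes live;
- **save** the live state in a slot, overwriting its content;
- **load** a copy of a slot into the live state;
- **reset** the live state to $x_0$.

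The planner has unlimited computation and remembers everything it observes. As under the reset condition, having observed a state does not enable it to restore that state. The case $s=0$ is the reset condition.

After at most $n$ steps, the planner recommends an action $a(n)$, with simple regret

$$r_n\triangleq V^\star(x_0)-Q^\star(x_0,a(n)).$$

**Definition 1.** The *checkpoint complexity* $s^\star(\varepsilon)$ is the least $s$ for which some planner with $s$ checkpoints and some finite budget $n$ has $\mathbb E r_n\le\varepsilon H$ on every MDP with $K$ actions and discount $\gamma$.

### 2.2. Episodes

An *episode* is a trajectory that ends after each step with probability $1/H$, independently of everything else. The planner tosses these coins itself, and we denote the end by $\bot$. An episode has $H$ steps on average. Its expected total reward under $\sigma$ is $V^\sigma$.

## 3. Resets vs. checkpoints

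For any depth $h$ and any accuracy, sparse sampling estimates the $h$-step optimal action values at the root with a budget independent of $X$ (Kearns et al., 2002). Run depth-first with $h=s+1$, it stores one state at each depth $1,\dots,s$. For every $\varepsilon>0$ and a large enough budget, it therefore achieves

$$\mathbb E r_n\le H(\gamma^{s+1}+\varepsilon). \tag{1}$$

Some floor of this kind is unavoidable.

**Theorem 1.** *Let $s\ge0$ and $m,n\ge1$. For every planner with $s$ checkpoints and budget $n$, there is an MDP with deterministic rewards and at most $9n^2(s+2)K^m$ states on which*

$$\mathbb E r_n\ \ge\ \frac{\gamma H}{4}\Big(\gamma^m(1-K^{-m})\Big)^{s+1}.$$

The proof, in Appendix A, stacks *gates*, each of which reads a word of $m$ actions. A good gate has one secret word that leads to another good gate. A bad gate leads to a good gate with probability $K^{-m}$, whatever the word. One trial has the same law in both cases, so testing a gate requires returning to it. Each trial in turn requires testing the gate below.

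For $m=\lceil\log_KH\rceil$ we have $1-K^{-m}\ge\gamma$. The theorem then says that a checkpoint buys at most $\lceil\log_KH\rceil+1$ steps of lookahead. We next show that this many can essentially be obtained.

## 4. Stochastic dynamics, known model

We first present the idea when $X$ is finite and expectations are computed exactly.

> **Input:** $\beta>0$. Let $D=H\log K$.
>
> **Initialization:** $\lambda_0=H/(\beta D)$ and $U_0\equiv H(1+1/\beta)$.
>
> **For** $k=0,1,\dots$
>
> 1. Set $w(x,a)=\exp\big((r(x,a)+\gamma PU_k(x,a)-U_k(x))/\lambda_k\big)$.
> 2. Solve the linear system $f(x)=\sum_a w(x,a)\big(1-\gamma+\gamma Pf(x,a)\big)$.
> 3. Set $U_{k+1}=U_k+\lambda_k\log f$ and $\lambda_{k+1}=\lambda_k\Big(1-\frac{\log(1+\beta D)}{(1+\beta)D}\Big)$.

*Figure 1. The iteration for a known model.*

**Theorem 2.** *For every $k\ge0$,*

$$0\le U_k-V^\star\le H\Big(1+\frac1\beta\Big)\Big(1-\frac{\log(1+\beta D)}{(1+\beta)D}\Big)^k.$$

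For $K=2$, $\gamma=0.95$ and $\beta=1$, the contraction factor is already below $0.91$.

The weights $w(x,\cdot)$ sum to at most one, so they describe a policy that sometimes gives up. The number $f(x)$ is the probability that this policy completes an episode. If $f(x)$ is small, the upper bound drops by the large amount $\lambda_k\log(1/f(x))$. Otherwise, following the policy until it gives up shows that $V^\star(x)$ is closer to $U_k(x)$ than was previously guaranteed. The two effects balance at $f(x)\approx1/(\beta D)$, which produces the logarithm.

## 5. Stochastic dynamics, sampled model

Sampling Figure 1 directly would take two checkpoints per round, one for $PU_k$ and one for $f$. ECHIDNA avoids the first by charging costs to realized transitions.

Fix $\beta\in(0,1]$ and set

$$\omega=\beta\log K,\qquad \Theta=H(\log K+2\omega),\qquad p=\frac{40\log H}{\beta^2H},\qquad \ell=\log\frac1p,\qquad \rho=1-\frac{\log(1/(4p))}{\Theta}.$$

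We assume $H\ge3$ and $p\le1/4$. These conditions imply $\rho\in[1/2,1]$, $\ell\le\log H$ and $\omega H\ge1$.

A *level-$k$ state* $y$ is a state of the MDP together with $k$ layers of Monte Carlo estimates, numbered $0,\dots,k-1$. Dropping layers gives a state of a lower level. A *level-$k$ step* plays an action and observes $r$. It then moves to $y'=\bot$ with probability $1/H$, and otherwise attaches $k$ fresh layers to the next state to form $y'$.

The layers determine a policy $\pi_k(\cdot\mid y)$, an *upfront toll* $u_k(y,a)$ and a *transition toll* $t_k=t_k(y,a,r,y')$. We write $d_k=u_k+t_k$. At level zero,

$$\pi_0(a\mid y)=1/K,\qquad u_0=0,\qquad t_0=\omega(1-r).$$

To compute layer $k$ at a level-$k$ state $y$, run, for each action $a$, $N$ independent level-$k$ episodes that start with $(y,a)$ and then follow $\pi_k$. Record two averages:

- $\hat f_k(y,a)$, the average of $\exp(-\sum d_k)$, where the sum runs over the episode;
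- $\hat\mu_k(y,a)$, the average of $(d_k-\ell)^+$ at the first step.

From these, define

$$g_k(y,a)=p+(1-p)\hat f_k(y,a),\qquad g_k(y)=\sum_a\pi_k(a\mid y)g_k(y,a),\qquad g_k(\bot)=1.$$

For a level-$(k+1)$ step, let

$$z_k=\frac{p+e^{-d_k}(g_k(y')-p)}{g_k(y,a)}.$$

The next policy and tolls are

$$
\begin{aligned}
\pi_{k+1}(a\mid y)&=\pi_k(a\mid y)\,g_k(y,a)/g_k(y),\\
\rho\,u_{k+1}(y,a)&=\hat\mu_k(y,a)+(1-\rho)\log\big(1/\pi_{k+1}(a\mid y)\big),\\
\rho\,t_{k+1}&=\min(d_k,\ell)+\log\big(g_k(y,a)/g_k(y')\big)+z_k-1.
\end{aligned}\tag{2}
$$

The term $z_k-1$ has mean almost zero and makes the toll nonnegative on every transition. The term $\hat\mu_k$ replaces rare large tolls by their average, so that they do not stay hidden from later rounds.

> **Annotate$(k)$**, which attaches $k$ layers to the live state:
>
> 1. If $k=0$, return. Otherwise call Annotate$(k-1)$ and save the live state in slot $k$.
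> 2. Compute layer $k-1$, loading slot $k$ before each of the $NK$ episodes.
> 3. Load slot $k$.
>
> **Policies.** The policy $\sigma_0$ is uniform. Started at $y$, the policy $\sigma_{k+1}$ hands over to $\sigma_k$ at once if $g_k(y)<3p$. Otherwise it repeats the following at the current state:
>
> 1. Draw $a$ from $\pi_k$. With probability $1-e^{-u_k}$, hand over to $\sigma_k$ without playing $a$.
> 2. Otherwise play $a$. Then hand over to $\sigma_k$ with probability $1-e^{-t_k}$.
>
> A hand-over is permanent and starts $\sigma_k$ at the current state.
>
> **Output.** Call Annotate$(s+1)$ at the root, using reset in place of slot $s+1$. Recommend the first action played by $\sigma_{s+1}$.

*Figure 2. The ECHIDNA algorithm.*

ECHIDNA also acts online. Each state that the agent reaches becomes the root and is annotated, and $\sigma_{s+1}$ continues from where it was. If an annotation exhausts its budget $n$, the agent plays uniformly from then on. We write $V^{\mathrm E}$ for the value of this policy.

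### 5.1. Analysis of ECHIDNA

For $\varepsilon\in(0,1)$, set

$$\delta=\frac{\varepsilon}{4(s+1)},\qquad \eta=\frac{p\delta}{3H},\qquad L=p\omega H=\frac{40\log H\log K}{\beta}.$$

We analyze a *clipped* version of the algorithm, defined level by level. Given the clipped level-$k$ process, let $f_k(y,a)$ and $\mu_k(y,a)$ be the expectations of the two averages in layer $k$. The clipped version projects each average onto the interval of radius $\eta$ around its expectation. This keeps $\hat f_k\in[0,1]$ and $\hat\mu_k\ge0$. Appendix B shows that clipping is rarely triggered.

The three lemmas below concern the clipped version. Define the level-$k$ cost of a step by

$$c_k\triangleq\log\big(1/\pi_k(a\mid y)\big)+d_k .$$

Let $J_k^\sigma(y)$ be the expected sum of $c_k$ over a level-$(s+1)$ episode that starts at $y$ and follows $\sigma$. The policy $\sigma$ may use the layers.

**Lemma 1.** *For every $k\le s$, every policy $\sigma$ and every $y$,*

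$$\big|\rho J^\sigma_{k+1}(y)-J^\sigma_k(y)-\log g_k(y)\big|\le\delta .$$

**Lemma 2.** *For every $k\le s+1$, we have $u_k\ge0$, $0\le t_k\le\Theta$ and*

$$\mathbb E[t_k\mid y,a]\le\omega+L\,\mathbb E[1-e^{-t_k}\mid y,a].$$

**Lemma 3.** *For every $k\le s+1$ and every $y$, $J_k^{\sigma_k}(y)\le\Theta$.*

By Lemma 1, each level multiplies the cost differences between policies by $1/\rho$, up to a small error. By Lemmas 2 and 3, the policy $\sigma_k$ nevertheless stays within $\Theta$ of the best policy. Its loss in the original problem must therefore shrink geometrically.

**Theorem 3.** *Let $H\ge3$, $\beta\in(0,1]$ and $\beta^2H\ge160\log H$. For all $s\ge0$ and $\varepsilon\in(0,1)$, with $N$ and $n$ as in Appendix B, ECHIDNA uses $s$ checkpoints and satisfies, on every MDP,*

$$\mathbb E r_n\le V^\star(x_0)-V^{\mathrm E}(x_0)\le H\left[\frac3\beta\left(1-\frac{\log\frac{\beta^2H}{160\log H}}{(1+2\beta)H\log K}\right)^{s+1}+\varepsilon\right].$$

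*Its budget per decision is $n\le\big(HK(s+1)/\varepsilon\big)^{C(s+1)}$, for a universal constant $C$.*

Together with Theorem 1, this gives our main result.

**Theorem 4.** *For all $K\ge2$, $H\ge2$ and $\varepsilon\le1/16$, up to universal constant factors,*

$$s^\star(\varepsilon)+1\ \asymp\ \frac{H\log(1/\varepsilon)}{\lceil\log_KH\rceil}.$$

*Moreover, if $\log_KH\to\infty$ and $\varepsilon\to0$, at any relative speeds, then*

$$s^\star(\varepsilon)=(1+o(1))\,\frac{H\log(1/\varepsilon)}{\log_KH}.$$

| Problem | Checkpoints for regret $\varepsilon H$ | Source |
|---|---|---|
| Deterministic dynamics | $0$ | Bubeck & Munos (2010); Bartlett et al. (2019) |
| MDPs, by sparse sampling | $O(H\log(1/\varepsilon))$ | Kearns et al. (2002) |
| MDPs, optimal | $\asymp H\log(1/\varepsilon)/\lceil\log_KH\rceil$ | Theorem 4 |
| Turn-based zero-sum games, optimal | $\asymp H\log(1/\varepsilon)$ | Appendix A |

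*Table 1. Checkpoints needed for a budget independent of the number of states, for small $\varepsilon$.*

**Comparison with policy iteration** Policy iteration can be implemented by nested rollouts, with one level per iteration, and its guarantee is $\gamma^k$ after $k$ iterations. Johnson et al. (2023) show that policy mirror descent cannot improve on this rate from a worst-case initial policy. ECHIDNA lies outside that family, because it evaluates a different payoff at each level. Its rate per level approaches $\gamma^{(1-o(1))\log_KH}$. Theorem 1 shows that this rate is optimal among all nested rollout methods.

**The budget** Suppose that $K\le H$ and $\varepsilon\ge1/H$, and take $s$ as in Theorem 4. The budget in Theorem 3 is then $(1/\varepsilon)^{O(H\log K)}$, a fixed power of the cost of exhaustive search under deterministic dynamics. For two actions and unrestricted resets, this order is known from multilevel methods (Beck et al., 2025; Belomestny, 2026).

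**Unknown ranges of rewards and noise** Suppose that the observed rewards lie in an unknown interval of length $R$. A pilot phase that uses no checkpoint makes the recommendation scale-free, with $\mathbb E r_n\le RH(3\rho^{s+1}/\beta+5\varepsilon)$. See Appendix E.

**Almost deterministic dynamics** The lower bound persists when every state-action pair has a successor of probability at least $1-\theta$. It is only multiplied by $\gamma^{(s+2)/\theta}$ (Appendix A). Any $\theta>0$ therefore creates a regret floor. The asymptotic formula of Theorem 4 still holds for $\theta=(\log_KH)^{-1/2}$, which tends to zero.

**Games** In turn-based zero-sum games, the floor lies between $H\gamma^{2s+3}/4$ and $H\gamma^{s+1}$ (Appendix A). The logarithmic saving thus depends on having a single decision maker.

**What remains open** For fixed $\varepsilon$, we determine $s^\star$ only up to a constant factor. We have not optimized the budget or the numerical constants. The bound of Theorem 3 improves on (1) only for horizons in the thousands and beyond.

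## A. On the lower bound

*Proof of Theorem 1.* Let $q=K^m$ and $M=4n^2$.

**Step 1) A random MDP.** Each level $j\in\{0,\dots,s+1\}$ has $2M$ labeled gates. A uniformly random half of them are *good*, and the others are *bad*.

A gate of level $0$ is an absorbing state, with reward $1$ if it is good and $0$ if it is bad. All other rewards are zero.

A gate of level $j\ge1$ reads a word $w\in A^m$ deterministically. Its states are the pairs consisting of its label and the proper prefix read so far. Each good gate has an independent uniform *key* in $A^m$. The last action of the word causes a *draw* of a gate of level $j-1$:

- from a good gate, the new gate is good exactly when $w$ is the key;
- from a bad gate, the new gate is good with probability $1/q$.

Given its type, the new gate is uniform among the $M$ gates of that type.

At the root, a uniformly random action $a^\star$ draws a good gate of level $s+1$. Every other action draws a bad one.

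Let $\Delta_j$ be the difference in optimal value between entering a good gate and a bad gate of level $j$. Then $\Delta_0=H$ and $\Delta_j=\gamma^m(1-1/q)\Delta_{j-1}$. Recommending $a\ne a^\star$ has regret $\gamma\Delta_{s+1}$. It suffices to show that this happens with probability at least $1/4$, on average over the MDP.

**Step 2) Fresh gates.** Modify the experiment so that each draw is uniform among the gates of the required type that have not been drawn before. There are at most $n$ draws. The two experiments can therefore be coupled to agree except with probability $n^2/M=1/4$.

In the modified experiment, each gate is drawn at most once. By symmetry, its label is uniform among the unused labels of its level, whatever its type. The labels can thus be generated in advance, independently of all types and keys.

Fix the labels and the planner's random choices, and reveal the type of each level-$0$ gate on arrival. The run is now determined by these revealed types.

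**Step 3) Informative trees.** A transcript defines a forest whose nodes are the drawn gates. The children of a gate are the gates drawn from it. Call a node *full* if it has level $0$ or has at least two full children.

For a fixed transcript and a node $v$, consider the types revealed at the level-$0$ nodes of the subtree of $v$. Let $G(v)$ be the probability that the draws in this subtree produce those types when $v$ is good. Define $B(v)$ likewise for a bad $v$. If $v$ has positive level and children $v_i$, reached by words $w_i$, then

$$G(v)=\frac1q\sum_{w\in A^m}\prod_i\Big(\mathbf 1_{\{w_i=w\}}G(v_i)+\mathbf 1_{\{w_i\ne w\}}B(v_i)\Big),$$

$$B(v)=\prod_i\Big(\tfrac1qG(v_i)+\big(1-\tfrac1q\big)B(v_i)\Big).$$

These expressions agree whenever $G(v_i)=B(v_i)$ for all but at most one child. By induction on the level, $G(v)=B(v)$ for every node that is not full.

**Step 4) Counting checkpoints.** Call the live state and the slots *registers*. Let $\mathcal R(v)$ be the set of states of $v$ and of its descendants. We claim that if a node $v$ of level $j$ is full, then at some time $j+1$ registers hold states of $\mathcal R(v)$.

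For $j=0$, this holds on arrival. For $j\ge1$, let $v_1,v_2$ be two full children. By induction, there are times $T_1,T_2$ at which $j$ registers hold states of $\mathcal R(v_1)$ and $\mathcal R(v_2)$, respectively. Assume $T_1\le T_2$.

Take a register that holds a state of $\mathcal R(v_2)$ at time $T_2$. Trace its content backward through the copies and steps that produced it. This lineage is a trajectory from the root through $v$ and then $v_2$. The gate $v$ is drawn only once, and this happens before $T_1$. At time $T_1$, the lineage is therefore in a register holding a state of $v$ itself or of $\mathcal R(v_2)$. That state is outside $\mathcal R(v_1)$, which gives the additional register and proves the claim.

There are only $s+1$ registers, so no node of level $s+1$ is full. Given $a^\star$, the probability of a transcript is a product over the nodes $v$ of level $s+1$. The factor is $G(v)$ if $v$ was drawn by $a^\star$, and $B(v)$ otherwise. By Step 3, this product does not depend on $a^\star$.

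The recommendation is thus wrong with probability $1-1/K$ in the modified experiment. In the original experiment, it is wrong with probability at least $1-1/K-1/4\ge1/4$. ∎

**Almost deterministic dynamics.** Before each draw, insert a waiting state that is left with probability $\theta$ at each step. There is one such state for each gate and word, counted as a state of that gate, and one for each root action. Steps 2–4 are unchanged. By Jensen's inequality, each of the $s+2$ waits multiplies the gap by at least $\gamma^{1/\theta}$.

**Games.** Let each gate read an action $a$ of the maximizer and then an action $a'$ of the minimizer. Give every gate a uniform key in $A$. A good gate draws a good gate exactly when $a$ is its key. A bad gate draws a good gate exactly when $a'$ is its key.

Optimal play preserves the type, so $\Delta_j=\gamma^2\Delta_{j-1}$. For either type, a fixed word draws a good gate with probability $1/K$. This equality is all that Step 3 needs, and we obtain $\mathbb E r_n\ge H\gamma^{2s+3}/4$. Sparse sampling, with minima at the opponent's states, still gives (1).

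## B. ECHIDNA uses $s$ checkpoints and a bounded budget

By induction, Annotate$(k)$ touches only slots $1,\dots,k$ and restores the live state. Indeed, its episodes call only Annotate$(k-1)$. At the root, reset replaces slot $s+1$, so $s$ slots suffice.

Let $n_k$ be the expected number of steps in Annotate$(k)$, with or without clipping. Then $n_0=0$ and $n_{k+1}\le n_k+NKH(1+n_k)$. Hence

$$n_{s+1}\le\bar n\triangleq(1+NKH)^{s+1}.$$

Choose the least $N\ge2$ such that

$$2\bar n\exp(-2N\eta^2/\Theta^2)\le\frac{\varepsilon}{4H},\qquad\text{and set}\qquad n=\lceil4H\bar n/\varepsilon\rceil .$$

We have $1/\eta\le12H^2(s+1)/\varepsilon$ and $\Theta\le3H\log K$. So $N$ is bounded by a fixed power of $HK(s+1)/\varepsilon$, which gives the budget stated in Theorem 3.

In the clipped version, condition on the past when the computation of an average begins. Its $N$ terms are independent and, by Lemma 2, lie in an interval of length at most $\Theta$. By Hoeffding's inequality, it is clipped with probability at most $2\exp(-2N\eta^2/\Theta^2)$.

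The expected number of averages in Annotate$(s+1)$ is at most $\bar n$. Some clipping therefore occurs with probability at most $\varepsilon/(4H)$. By Markov's inequality, the budget is exceeded with probability at most $\varepsilon/(4H)$. Consequently, the actual and clipped annotations of a state can be coupled to agree except with probability

$$\varepsilon/(2H). \tag{3}$$

## C. Proofs of the lemmas

Write $f_k(y)=\sum_a\pi_k(a\mid y)f_k(y,a)$ and $f_k(\bot)=1$. Conditioning on the first step gives

$$f_k(y,a)=\mathbb E[e^{-d_k}f_k(y')\mid y,a].$$

The estimates at $y$ and $y'$ are within $\eta$ of their expectations, and $g_k\in[p,1]$. Therefore

$$\big|\mathbb E[z_k\mid y,a]-1\big|\le2\eta/p\le\omega/4. \tag{4}$$

The layers at $y'$ are fresh, so conditioning also on higher layers at $y$ or on the earlier history changes nothing. At each level, all costs are bounded.

*Proof of Lemma 1.* Substituting (2) into the definition of $c_{k+1}$ gives

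$$\rho c_{k+1}=c_k+\log g_k(y)-\log g_k(y')+\big[\hat\mu_k(y,a)-(d_k-\ell)^+\big]+\big[z_k-1\big].$$

Given the history and the action, the two brackets have total mean at most $\eta+2\eta/p\le\delta/H$ in absolute value. Now sum over an episode. The logarithms telescope, because $g_k(\bot)=1$, and the expected number of steps is $H$. ∎

*Proof of Lemma 2.* At level $0$, the claims follow from $u_0=0$ and $0\le t_0\le\omega$. Assume that they hold at level $k$. Then $u_{k+1}\ge0$ by (2).

Write $z=z_k$ and $\zeta=p+e^{-d_k}(g_k(y')-p)$, so that $z=\zeta/g_k(y,a)$. We have

$$\max\{p,\ e^{-d_k}g_k(y')\}\le\zeta\le g_k(y')\le1 .$$

It follows that $z\in[p,1/p]$ and that

$$\chi\triangleq\min(d_k,\ell)-\log\big(g_k(y')/\zeta\big)\in[0,\ell].$$

With $\psi(z)=z-1-\log z\ge0$, the last line of (2) reads

$$\rho t_{k+1}=\psi(z)+\chi.$$

Hence $0\le t_{k+1}\le2(2\ell+1/p)\le6/p\le\Theta$.

Let $Y=\psi(z)\mathbf 1_{\{z\le1\}}+\chi$. Then $0\le Y\le\min(2\ell,t_{k+1})$. For $z\le1$ we have $\psi(z)\ge(1-z)^2/2$, so

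$$(1-z)^+\le\frac\omega4+\frac{((1-z)^+)^2}{\omega}\le\frac\omega4+\frac{2Y}{\omega}.$$

For $z>1$ we have $\psi(z)\le z-1$. By (4),

$$\mathbb E[\psi(z)\mathbf 1_{\{z>1\}}]\le\mathbb E(1-z)^++\frac\omega4\le\frac\omega2+\frac2\omega\mathbb EY,$$

where all expectations are conditional on $(y,a)$. Since $\rho\ge1/2$, we obtain

$$\mathbb E t_{k+1}\le\omega+2(1+2/\omega)\,\mathbb EY.$$

Finally,

$$Y\le(1+Y)(1-e^{-Y})\le(1+2\ell)(1-e^{-t_{k+1}}),$$

and $2(1+2/\omega)(1+2\ell)\le2\cdot(4/\beta)\cdot3\log H\le L$. ∎

*Proof of Lemma 3.* For $k=0$, every policy has cost at most $H(\log K+\omega)\le\Theta$. Assume the claim at level $k$. We show that

$$J_k^{\sigma_{k+1}}(y)+\log g_k(y)\le\Theta+\log(3p). \tag{5}$$

If $g_k(y)<3p$, the policy hands over at once, and (5) follows from the induction hypothesis.

Suppose that $g_k(y)\ge3p$, and consider one pass through the loop in Figure 2. The action $a$ is played with probability $\pi_k(a)e^{-u_k(a)}$. Let $v$ be the sum of these probabilities. The expected cost of the pass has three parts:

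- The term $\log(1/\pi_k)$ contributes at most the entropy of $\pi_k$, which is at most $v\log K+(1-v)\log K$.
- The upfront toll contributes at most $1-v$, since $ue^{-u}\le1-e^{-u}$.
- By Lemma 2, the transition toll contributes at most $\omega v$, plus $L$ times the probability of playing and then handing over.

Here we toss the hand-over coin after the final step of an episode as well. Since $L\ge1+\log K$, the pass has expected cost at most

$$(\log K+\omega)\,\mathbb P(\text{play})+L\,\mathbb P(\text{hand over}).$$

Let $\tau$ be the number of actions played in the loop. Let $\varphi$ be the probability that one of them ends the episode. Each does so with probability $1/H$, so $\varphi=\mathbb E\tau/H$. Moreover $\varphi\ge f_k(y)$, because $f_k(y)$ is the probability of finishing with no hand-over.

The loop hands over at most once. If the episode has not ended by then, its remaining expected cost is at most $\Theta$. Summing over the passes gives

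$$J_k^{\sigma_{k+1}}(y)\le(\log K+\omega)H\varphi+L+(1-\varphi)\Theta=\Theta+L-\omega H\varphi .$$

We have $\omega H=L/p$ and $\varphi\ge f_k(y)\ge g_k(y)-p-\eta\ge g_k(y)-2p$. Thus

$$J_k^{\sigma_{k+1}}(y)\le\Theta-3L\Big(\frac{g_k(y)}{3p}-1\Big)\le\Theta-\log\frac{g_k(y)}{3p},$$

which proves (5).

By Lemma 1 and $\delta\le1/4\le\log(4/3)$, we conclude that $\rho J_{k+1}^{\sigma_{k+1}}(y)\le\Theta+\log(4p)=\rho\Theta$. ∎

## D. Proofs of Theorems 2, 3 and 4

*Proof of Theorem 2.* Let $\Lambda=(1+\beta)D$. We prove by induction that, in round $k$,

$$v(x)\triangleq\sum_aw(x,a)\le1\qquad\text{and}\qquad J\triangleq(U_k-V^\star)/\lambda_k\le\Lambda .$$

The first inequality implies $U_k\ge\max_a(r+\gamma PU_k)$, and hence $U_k\ge V^\star$. The second is the stated upper bound. Both hold for $k=0$, where $w\le1/K$ and $U_0=\lambda_0\Lambda$.

Assume that they hold in round $k$. The linear system is a monotone contraction, and its solution satisfies $0<f\le1$. By Jensen's inequality, $\gamma P\log f\le\log(1-\gamma+\gamma Pf)$. The weights of $U_{k+1}$ at temperature $\lambda_k$ therefore sum to at most

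$$\frac1{f(x)}\sum_aw(x,a)\big(1-\gamma+\gamma Pf(x,a)\big)=1 .$$

Lowering the temperature to $\lambda_{k+1}$ can only decrease them.

For each action, the Bellman inequality gives $J(x)\le\log(1/w(x,a))+\gamma PJ(x,a)$. Average these inequalities with weights $w(x,a)$, and give the remaining weight $1-v(x)$ to $J(x)\le\Lambda$. Since

$$\sum_aw\log(1/w)\le v\log(K/v)\le v\log K+1-v,$$

we obtain

$$J(x)\le\sum_aw(x,a)\big(\log K+\gamma PJ(x,a)\big)+(1-v(x))(\Lambda+1).$$

The right side is a monotone contraction of $J$. Substitution shows that its fixed point is $\Lambda+1-(1+\beta D)f$, so $J$ is at most this function. Using $\log t\le t-1$ with $t=(1+\beta D)f$, we get

$$\frac{U_{k+1}-V^\star}{\lambda_k}=J+\log f\le\Lambda-\log(1+\beta D)=\frac{\lambda_{k+1}}{\lambda_k}\Lambda .\qquad∎$$

*Proof of Theorem 3.* Consider first the clipped version. Let $k=s+1$, and let $\sigma^\star$ be an optimal policy of the MDP. Iterating Lemma 1 gives, for every policy $\sigma$,

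$$\Big|\rho^kJ_k^\sigma(y)-J_0^\sigma(y)-\sum_{j<k}\rho^j\log g_j(y)\Big|\le k\delta .$$

Apply this to $\sigma_k$ and to $\sigma^\star$, and subtract. We have $J_0^\sigma=H(\log K+\omega)-\omega V^\sigma$. Also $J_k^{\sigma^\star}\ge0$ by Lemma 2, and $J_k^{\sigma_k}\le\Theta$ by Lemma 3. Hence

$$V^\star(x_0)-V^{\sigma_k}(x_0)\le\frac{\rho^k\Theta+2k\delta}{\omega}\le H\Big(\frac3\beta\rho^k+\frac\varepsilon2\Big).$$

By (3), the actual and clipped policies agree through step $t$ except with probability $(t+1)\varepsilon/(2H)$. Their values therefore differ by at most

$$\sum_{t\ge0}\gamma^t(t+1)\frac{\varepsilon}{2H}=\frac{\varepsilon H}{2}.$$

This proves the bound on $V^\star-V^{\mathrm E}$. The bound on the simple regret follows from $\mathbb EQ^\star(x_0,a(n))\ge V^{\mathrm E}(x_0)$. ∎

*Proof of Theorem 4.* Apply Theorem 1 with $m=\lceil\log_KH\rceil$. We have $1-K^{-m}\ge\gamma\ge1/2$ and $\log(1/\gamma)\le1/(H-1)$. Therefore

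$$s^\star(\varepsilon)+1\ge\frac{(H-1)\log(1/(8\varepsilon))}{\lceil\log_KH\rceil+1}. \tag{6}$$

Whenever $\beta^2H>160\log H$, Theorem 3 with accuracy $\varepsilon/2$ gives

$$s^\star(\varepsilon)\le\frac{(1+2\beta)\,H\log K\,\log(6/(\beta\varepsilon))}{\log\big(\beta^2H/(160\log H)\big)}. \tag{7}$$

For the first claim, the lower bound follows from (6). If $K\ge H$, or if $H$ is below a universal constant, then $m$ is bounded and (1) gives the upper bound. Otherwise, use (7) with $\beta=1$ and $m\le2\log_KH$.

For the second claim, take $\beta=1/\min\{\log H,\log(1/\varepsilon)\}$. The right sides of (6) and (7) are then both $(1+o(1))H\log(1/\varepsilon)/\log_KH$, and this quantity tends to infinity. ∎

## E. Use of a pilot phase

Suppose that the rewards lie in an unknown interval of length $R$. Let $T=\lceil H\log(1/\varepsilon)\rceil$ and $N_0=\lceil2K^T/\varepsilon\rceil$. From the root, run $N_0$ trajectories of $T$ uniformly random actions, and let $I$ be the smallest interval containing all the rewards seen.

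Run ECHIDNA on the rewards projected onto $I$ and rescaled to $[0,1]$. If $I$ is a single point, recommend a fixed action. This procedure is invariant under increasing affine transformations of the rewards. It adds $TN_0$ steps and no checkpoint.

Given $I$, let $\phi$ be the probability that a fresh uniform trajectory of length $T$ sees a reward outside $I$. By exchangeability, $\mathbb E\phi\le2/(N_0+1)\le\varepsilon K^{-T}$. Under any other policy, the same event has probability at most $K^T\phi$.

Projection therefore changes each $Q^\star(x_0,a)$ by at most $RH(K^T\phi+\gamma^T)$, which has mean at most $2\varepsilon RH$. The simple regret changes by at most twice this amount. Since $I$ has length at most $R$, Theorem 3 gives

$$\mathbb E r_n\le RH\Big(\frac3\beta\rho^{s+1}+5\varepsilon\Big).$$
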